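\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}{Corollary}[Theorem]
\theoremstyle{remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\title{Entropy-regularized optimal transport on multivariate\\
normal distributions by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized optimal transport is a standard tool for comparing
probability measures, and multivariate normal distributions are its basic
solvable example. The usual proofs of the explicit solution go through a
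matrix equation or a matrix optimization problem. In this paper, we give a
proof that needs neither. One change of variables, which alters the
objective only by a constant, turns any two nondegenerate normal
distributions into two that differ by white noise. For such a pair, Gibbs'
inequality shows at once that adding the noise is optimal. This gives the
optimal coupling, its uniqueness and the optimal cost together. The same
change of variables solves the Tsallis entropy-regularized problem for
$q$-normal distributions.
\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures $P,Q$ on $\R^n$ by the
least value of $E\|X-Y\|^2$ over random vectors $X\sim P$ and $Y\sim Q$.
Since the work of Cuturi \cite{cuturi}, it has been common to reward the
entropy of the pair and to minimize instead:
\begin{equation}\label{eq:F}
F(X,Y):=E\|X-Y\|^2-4\lambda\,\Ent(X,Y),\qquad \lambda>0 .
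\end{equation}
For normal $P$ and $Q$, both the minimizer and the minimum are explicit. This
is the main theorem of Tong and Kobayashi \cite[Theorem 3.3]{tong}, and
versions of it were also obtained in \cite{bojilov,barrio,janati,mallasto}.

The proofs in the literature follow two routes. The first passes through a
quadratic matrix equation. Reference \cite{janati} reached this equation from
Sinkhorn's algorithm, Reference \cite{mallasto} from the Schr\"odinger system,
and Reference \cite{tong} from Lagrange multipliers and block matrix
inversion. Reference \cite{akyildiz} described the optimal Markov kernel
through the fixed point of a Riccati map. The most elementary proof of this
kind that we know is due to del Barrio and Loubes \cite{barrio}. They solve a
Riccati equation, show that the resulting $2n\times2n$ matrix is positive
definite, compute its inverse and determinant, and read off dual potentials
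that certify optimality.

The second route restricts the problem to normal couplings by the maximum
entropy principle. It then describes the admissible cross-covariance matrices
and minimizes a trace plus a log-determinant over them, using singular values
or matrix differentiation. See \cite[Appendix F]{le} and
\cite[Section 9.6]{peyre}, and \cite{yun,georgakis} for Hilbert spaces.

Our purpose is to remove the matrix problem. If only the law of $X$ is
prescribed, then \eqref{eq:F} is minimized by adding independent
$\N(0,2\lambda I)$ noise to $X$. This settles the case where $Q$ happens to be
the convolution of $P$ with that noise. We observe that \emph{every pair of
nondegenerate normal distributions is of this form in suitable coordinates}.
The resulting proof is simpler in three respects:
\begin{itemize}
\item Its matrix algebra comes down to
$M^2-\lambda^2I=(M-\lambda I)(M+\lambda I)$. It uses no Riccati equation,
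block inverse, Schur complement, singular value decomposition or trace
inequality.
\item Its only estimate is one application of Gibbs' inequality. Nothing is
differentiated, no dual potentials have to be found, and the existence,
uniqueness and normality of the minimizer need no separate arguments.
\item It accounts for the terms of the formula. The trace term is the
constant produced by the change of variables, and the rest is the value of
$F$ for adding noise.
\end{itemize}

Section \ref{sec:pre} fixes the definitions. Section \ref{sec:normal} contains
the proof, which relies on none of the cited papers. Section \ref{sec:tsallis}
applies the method to $q$-normal distributions and is not needed for the main
theorem.

The closest earlier work is \cite{barrio}, where optimality is also certified
by Gibbs' inequality. The solution of the problem with one free marginal is
known from \cite[Theorem 2.4]{barrio} and \cite[Theorem 5.1]{tong}. In both
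papers it is a separate result that comes after the explicit formula; we prove
the case we need (Lemma \ref{lem:noise}) and derive the formula from it.
Substitutions of the form $(x,y)\mapsto(Ax,A^{-\T}y)$ are classical as well.
They are used to make two positive definite matrices equal in the balancing of
linear systems \cite{moore}, and the aligned square roots of \cite{yun} play a
related role. Our contribution is to choose $A$ so that the two covariance
matrices differ by exactly $2\lambda I$, which makes the second marginal
constraint redundant. We are not aware of an earlier proof by this reduction.

\section{Preliminary}\label{sec:pre}

All random vectors have finite second moments. We write $|A|$ for the
determinant of $A$ and $A^{-\T}$ for $(A^{\T})^{-1}$. As in \cite{tong}, the
prescribed marginals have densities, so their covariance matrices are positive
definite.

\begin{Definition}[Entropy]
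The entropy of a random vector $Z$ with density $f$, or of its law, is
$\Ent(Z):=-\int f\log f$. If $Z$ has no density, we put $\Ent(Z):=-\infty$.
\end{Definition}

\begin{Definition}[Entropy-regularized optimal transport]
A coupling of $P$ and $Q$ is the law $\gamma$ of a pair $(X,Y)$ with $X\sim P$
and $Y\sim Q$. The entropy-regularized cost and its relative entropy version
are the following infima over all couplings:
\[
C_\lambda(P,Q):=\inf F(X,Y),\qquad
\tilde C_\lambda(P,Q):=\inf\left\{E\|X-Y\|^2
+4\lambda\,\KL(\gamma\,|\,P\otimes Q)\right\}.
\]
\end{Definition}

We recall Gibbs' inequality. If $g$ is a positive probability density and
$E|\log g(Z)|<\infty$, then:
\begin{equation}\label{eq:gibbs}
\Ent(Z)\le -E\log g(Z),\quad
\text{with equality if and only if $Z$ has density $g$.}
\end{equation}
To see this, integrate $f\log f-f\log g\ge f-g$, which is strict wherever
$f\ne g$. Taking $g$ normal also shows that $\Ent(Z)$ is well defined in
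$[-\infty,\infty)$.

\section{Entropy-Regularized Optimal Transport between Normal Distributions}
\label{sec:normal}

We begin with the problem in which the second marginal is free.

\begin{Lemma}\label{lem:noise}
Let $U,V$ be random vectors in $\R^n$ with $U\sim\N(0,H)$, where $H$ is
positive definite. Then:
\[
F(U,V)\ge-2\lambda\log|H|-2\lambda n\log(8\pi^2e\lambda),
\]
with equality if and only if $V-U$ has law $\N(0,2\lambda I)$ and is
independent of $U$.
\end{Lemma}

\begin{proof}
Let $\phi_\Sigma$ denote the density of $\N(0,\Sigma)$. The pair described in
the equality case has density $g(u,v)=\phi_H(u)\,\phi_{2\lambda I}(v-u)$, and:
\[
-4\lambda\log g(u,v)=\|u-v\|^2+2\lambda\,u^{\T}H^{-1}u
+2\lambda\log|H|+2\lambda n\log(8\pi^2\lambda).
\]
Apply \eqref{eq:gibbs} to $Z=(U,V)$ and use $E[U^{\T}H^{-1}U]=n$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $P=\N(\mu_1,\Sigma_1)$ and $Q=\N(\mu_2,\Sigma_2)$ on $\R^n$, let
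$\lambda>0$, and put:
\[
M:=(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}+\lambda^2I)^{1/2},\qquad
\Sigma_\lambda:=\Sigma_1^{1/2}M\Sigma_1^{-1/2}-\lambda I .
\]
The unique optimal coupling, for both $C_\lambda$ and $\tilde C_\lambda$, is:
\[
\gamma_\lambda:=\N\left(\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix},
\begin{pmatrix}\Sigma_1&\Sigma_\lambda\\
\Sigma_\lambda^{\T}&\Sigma_2\end{pmatrix}\right).
\]
The optimal costs are:
\begin{align}
C_\lambda(P,Q)&=\|\mu_1-\mu_2\|^2+\tr(\Sigma_1+\Sigma_2-2M)
-2\lambda\log|M-\lambda I|-2\lambda n\log(8\pi^2e\lambda),\label{eq:cost}\\
\tilde C_\lambda(P,Q)&=C_\lambda(P,Q)+2\lambda\log(|\Sigma_1||\Sigma_2|)
+4\lambda n\log(2\pi e).\label{eq:rel}
\end{align}
\end{Theorem}

The constant terms printed in \cite[Theorem 3.3]{tong} add up to
$-2\lambda n\log(8\pi^3e\lambda)$. The extra factor $\pi$ is a misprint:
$\log(2\pi\lambda)$ there should read $\log(2\lambda)$. Formula
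\eqref{eq:cost} agrees with \cite[Theorem 2.2]{barrio} for
$\varepsilon=4\lambda$.

\begin{proof}
The eigenvalues of $M$ exceed $\lambda$, so $H:=M-\lambda I$ is positive
definite, and:
\[
\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}=M^2-\lambda^2I=H(H+2\lambda I).
\]
Given $X\sim P$ and $Y\sim Q$, define:
\begin{equation}\label{eq:change}
U:=H^{1/2}\Sigma_1^{-1/2}(X-\mu_1),\qquad
V:=H^{-1/2}\Sigma_1^{1/2}(Y-\mu_2).
\end{equation}
Then $U\sim\N(0,H)$ and $V\sim\N(0,H+2\lambda I)$. The substitution is
invertible, so every coupling of these two laws arises from exactly one
coupling of $P$ and $Q$.

The map $(X,Y)\mapsto(U,V)$ has Jacobian determinant one, so
$\Ent(U,V)=\Ent(X,Y)$. It also satisfies $U^{\T}V=(X-\mu_1)^{\T}(Y-\mu_2)$.
Expanding the squares and using $E\|U\|^2+E\|V\|^2=2\,\tr M$, we get:
\begin{equation}\label{eq:shift}
F(X,Y)=\|\mu_1-\mu_2\|^2+\tr(\Sigma_1+\Sigma_2-2M)+F(U,V).
\end{equation}

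The bound of Lemma \ref{lem:noise} on $F(U,V)$ is attained exactly when $V$ is
$U$ plus independent $\N(0,2\lambda I)$ noise, and this $V$ has the required
law $\N(0,H+2\lambda I)$. Hence there is a unique optimal coupling, it is
normal, and \eqref{eq:cost} holds. For this coupling $\Cov(U,V)=H$, so
inverting \eqref{eq:change} gives:
\[
\Cov(X,Y)=\Sigma_1^{1/2}H^{-1/2}\cdot H\cdot H^{1/2}\Sigma_1^{-1/2}
=\Sigma_\lambda .
\]

Finally, every coupling satisfies
$\KL(\gamma\,|\,P\otimes Q)=\Ent(P)+\Ent(Q)-\Ent(\gamma)$, where both sides
are $+\infty$ if $\gamma$ has no density. The two problems therefore have the
same minimizer, and \eqref{eq:rel} follows from
$\Ent(\N(\mu,\Sigma))=\frac12\log|2\pi e\Sigma|$.
\end{proof}

At $\lambda=0$, with the entropy term dropped, $U$ and $V$ have the same law
and the lemma reduces to $E\|U-V\|^2\ge0$. Then \eqref{eq:shift} gives the
classical formula for the Wasserstein distance \cite{dowson,olkin}. For
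$\lambda>0$, the proof also yields the identity behind
\cite[Theorem 2.3]{barrio}, which does not require normal marginals.

\begin{Corollary}
In the setting of Theorem \ref{thm:main}, let $X,Y$ be any random vectors with
means $\mu_1,\mu_2$, covariance matrices $\Sigma_1,\Sigma_2$ and joint law
$\gamma$. Then:
\[
F(X,Y)=C_\lambda(P,Q)+4\lambda\,\KL(\gamma\,|\,\gamma_\lambda).
\]
\end{Corollary}

\begin{proof}
Both \eqref{eq:shift} and $E[U^{\T}H^{-1}U]=n$ use only these moments. The
difference between the two sides of \eqref{eq:gibbs} is the relative entropy
of the law of $Z=(U,V)$ with respect to $g$. This equals
$\KL(\gamma\,|\,\gamma_\lambda)$ because \eqref{eq:change} is invertible.
\end{proof}

\section{Extension to the Tsallis Entropy}\label{sec:tsallis}

An advantage of the method of \cite{tong} is that it extends to $q$-normal
distributions. Ours does too, because a volume-preserving map also preserves
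the Tsallis entropy. We parametrize these distributions by their degrees of
freedom and covariance matrices.

\begin{Definition}[$q$-normal distribution]
For $\nu>2$, let $t_\nu(\mu,\Sigma)$ be the law on $\R^d$ of
$\mu+\sqrt{(\nu-2)/W}\,Z$, where $W\sim\chi^2_\nu$ and $Z\sim\N(0,\Sigma)$ are
independent. This is the multivariate $t$-distribution with mean $\mu$,
covariance matrix $\Sigma$ and density:
\[
K_{\nu,d}\,|\Sigma|^{-1/2}
\left\{\nu-2+(z-\mu)^{\T}\Sigma^{-1}(z-\mu)\right\}^{-(\nu+d)/2},
\]
where $K_{\nu,d}$ is a normalizing constant. It is called $q$-normal with
$q=1+2/(\nu+d)$.
\end{Definition}

By construction, marginals and invertible affine images of such a law are of
the same type, with the same $\nu$.

\begin{Definition}[Tsallis entropy]
For $0<r<1$, the Tsallis entropy of a density $f$ is
$S_r(f):=(\int f^r-1)/(1-r)$.
\end{Definition}

Below, $H_\tau$ and $\Sigma_\tau$ denote the matrices $H$ and $\Sigma_\lambda$
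of Section \ref{sec:normal} with $\tau$ in place of $\lambda$.

\begin{Theorem}\label{thm:tsallis}
Let $P=t_\nu(\mu_1,\Sigma_1)$ and $Q=t_\nu(\mu_2,\Sigma_2)$ on $\R^n$, let
$\lambda>0$, and put $m:=\nu+2n$ and $r:=1-2/m$. The equation
\begin{equation}\label{eq:tau}
2\tau=\lambda(m-2)\left(|2\tau H_\tau|/K_{\nu,2n}^2\right)^{1/m}
\end{equation}
has a unique solution $\tau>0$. Among couplings of $P$ and $Q$ with a density
$f$, the unique minimizer of $E\|X-Y\|^2-2\lambda S_r(f)$ is:
\[
t_\nu\left(\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix},
\begin{pmatrix}\Sigma_1&\Sigma_\tau\\
\Sigma_\tau^{\T}&\Sigma_2\end{pmatrix}\right).
\]
\end{Theorem}

This corresponds to \cite[Theorem 4.6]{tong}. In terms of the index $q$ of the
marginals, $r=1-2(q-1)/\{2+n(q-1)\}$. The denominator is printed there with a
minus sign; the plus sign is needed for the coupling to have the same $\nu$ as
its marginals.

\begin{proof}
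Equation \eqref{eq:tau} prescribes a positive value for
$\tau^{\nu+n}/|H_\tau|$. We have $|H_\tau|=\prod_i(\sqrt{s_i+\tau^2}-\tau)$,
where the $s_i>0$ are the eigenvalues of
$\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$. The ratio therefore increases strictly
and continuously from $0$ to $\infty$, and there is exactly one solution.

Apply \eqref{eq:change} with $H=H_\tau$. As in \eqref{eq:shift}, the objective
changes by a constant, and the marginals become $t_\nu(0,H)$ and
$t_\nu(0,H+2\tau I)$. Let $g$ be the density of $(U,V)$ when
$(U,V-U)\sim t_\nu(0,\mathrm{diag}(H,2\tau I))$. It has these marginals, and
\eqref{eq:tau} gives:
\[
\frac{2\lambda r}{1-r}\,g(u,v)^{r-1}
=\|u-v\|^2+2\tau\,(u^{\T}H^{-1}u+\nu-2).
\]
Let $f$ be any density with the same marginals. By strict concavity,
$f^r-g^r\le rg^{r-1}(f-g)$, with equality only where $f=g$. Since $g^{r-1}$ is
a quadratic polynomial, $g^r$ and $g^{r-1}f$ are integrable, and hence so is
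$f^r$. On integration, the terms that depend only on $u$ cancel, leaving:
\[
2\lambda\{S_r(f)-S_r(g)\}\le\int\|u-v\|^2(f-g)\,du\,dv,
\]
with equality only if $f=g$ almost everywhere. Thus $g$ is the unique
minimizer. Under $g$ we have $\Cov(U,V)=H$, so $\Cov(X,Y)=\Sigma_\tau$ as
before.
\end{proof}

\section{Conclusions and Future Work}

We close with a summary and one question.
\begin{itemize}
\item In the coordinates \eqref{eq:change}, entropy-regularized optimal
transport between normal distributions is the addition of white noise.
Theorem \ref{thm:main} follows from this substitution and Gibbs' inequality.
\item The substitution depends only on means, covariance matrices and the
noise level, and it also gives Theorem \ref{thm:tsallis}. Since it preserves
every regularizer of the form $\int\Phi(f)$, it is natural to ask which other
elliptical families can be treated with a suitable convex $\Phi$.
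\end{itemize}

\end{document}
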